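# Near-Optimal Power-State Strategies for Varying Load and Monotone Transition Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A device has $k$ linearly ordered power states. At each step it learns its operating cost, an arbitrary unimodal function of the state, and may pay to change state. Transition costs may be asymmetric and non-additive. We assume that they obey the triangle inequality and are *monotone*: no transition costs more than a longer one, in the same direction, that contains it. We give a polynomial-time algorithm that turns any such costs into a deterministic strategy whose competitive ratio is within an absolute constant factor of the best possible for those costs, even among randomized strategies. The worst ratio over these systems is $\Theta(\sqrt k)$. If the costs are also symmetric, the optimal ratio is of the order of the logarithm of their doubling constant, and hence is $O(\log k)$.

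## 1 Introduction

Imagine that you run a room of $k$ servers. You can switch servers off yourself, but switching them on takes a technician, who charges by the visit. When the load rises, you must decide how many spare servers to start while the technician is there. When it falls, you must decide how long to wait before giving up each one. Both decisions have to be made without knowing the future load.

The same situation arises for a processor with several performance levels and sleep states, or a link whose bandwidth is renegotiated for a fee. It has two features. The load takes *intermediate values*, so the device is not simply busy or idle. The transition costs are *non-additive*, so one long transition can be much cheaper than several short ones.

Each feature has been studied without the other. Augustine, Irani and Swamy [2] treat non-additive costs for a device that is either idle or fully active. Work on right-sizing data centers [12, 3, 1] treats varying load with additive costs. Constant competitive ratios are possible in both settings.

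With both features present, the ratio depends heavily on the system. In the server room it is $\Theta(\sqrt k)$. If the technician is also needed to switch servers off, it is only $\Theta(\log k)$. This gives new force to the question asked in [2]: can one compute a strategy that is close to the best possible *for the system at hand*? We answer it, up to a constant factor, for all monotone transition costs and unimodal operating costs.

## 2 Previous work and new results

A *system* has states $1,\dots,k$, where $k\ge2$, listed by increasing capacity. Moving from $i$ to $j$ costs $d(i,j)\ge0$. We assume that $d(i,i)=0$, that $d$ obeys the triangle inequality, and that a round trip between distinct states has positive cost. The system is *monotone* if
$$d(i',j')\le d(i,j)\quad\text{whenever } i\le i'\le j'\le j\ \text{ or }\ i\ge i'\ge j'\ge j .$$
No relation between upward and downward costs is required.

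A *task* is a function $f$ from states to $[0,\infty]$, finite somewhere, that is *unimodal*: first non-increasing, then non-decreasing. Every non-negative convex function qualifies. So does the *demand task* of a device with power rates $\kappa_1\le\dots\le\kappa_k$, which has a level $\ell$ and a duration $\tau$. It costs $\tau\kappa_x$ in states $x\ge\ell$ and $\infty$ in the others.

A strategy starts in a given state $x_0$. On seeing $f_t$ it picks $x_t$ and pays $d(x_{t-1},x_t)+f_t(x_t)$. It is *$\rho$-competitive* if, on every fixed input, its expected cost is at most $\rho$ times the offline optimum plus a constant independent of the input.

**Idle periods.** With two states the optimal ratios are $2$ for deterministic strategies and $e/(e-1)$ for randomized ones [11]. The ratio $2$ extends to additive systems with many sleep states [10]. For non-additive systems, [2] gives a constant ratio and computes a deterministic strategy within any $\epsilon$ of optimal. The worst deterministic ratio is now known to be $4$ [14]. Lotker, Patt-Shamir and Rawitz [13] give an $e$-competitive randomized strategy and compute optimal ones for additive systems.

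**Varying load.** For convex tasks and additive costs, Lin et al. [12] obtain ratio $3$ and Bansal et al. [3] obtain $2$ on the real line. Albers and Quedenfeld [1] settle the discrete version. For non-additive costs, the best guarantees we know of are those for general task systems. Borodin, Linial and Saks [5] give deterministic ratios $2k-1$ for symmetric costs and $O(k^2)$ in general. For symmetric costs and unrestricted tasks, the worst randomized ratio is $\Theta(\log^2k)$ [7, 6]. Burley and Irani [8] show that finding the best ratio for a given metric and list of tasks is PSPACE-hard.

We prove the following for monotone systems with unimodal tasks.

- We define an *index* $H$ of the system, computable in $O(k^4\log k)$ arithmetic operations. In the same time we construct an $O(H)$-competitive deterministic strategy (Theorem 8).
- Every randomized strategy for that system has ratio $\Omega(H)$ (Theorem 15). The constants are absolute, so randomization never gains more than a constant factor.
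- Always $H=O(\sqrt k)$. This is tight even for demand tasks with fixed power rates (Lemma 2 and Theorem 3).
- The optimal ratio has a closed form, up to constants, when costs are symmetric and when powering down is free (Corollaries 16 and 17).

Our constants are large and have not been optimized. The system-by-system lower bound uses general unimodal tasks, so for a narrower class of tasks $O(H)$ is only an upper bound. In particular, we do not subsume the sharper result of [2] for idle periods, which does not assume monotonicity. Section 7 shows that our results fail without that assumption.

The proofs reduce the problem to a search game in which the searcher pays to move. Such searches were studied by Hu and Wachs [9]. We also draw on the ideas of unbounded search [4] and of search with wrong answers [15]. Continuous-time processing of tasks, and the comparison of costs around cycles, come from [5]. The partition argument of Section 6.2 is in the spirit of Talagrand's growth conditions [16].

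## 3 Preliminaries

Systems are monotone unless stated otherwise. For a cost function $g$, put $g^\circ(i,j)=g(i,j)+g(j,i)$. For a walk $W$, let $g(W)$ be the sum of $g$ over its steps. The interval of states between $i$ and $j$, inclusive, is $\langle i,j\rangle$. An *edge* is an interval of two states. For $J=[a,b]$ write
$$U(J)=d(a,b),\qquad D(J)=d(b,a),\qquad r(J)=U(J)+D(J).$$

Fix $\lambda\in(0,1/2]$ and let $d_\lambda=d+\lambda d^\circ$. The surcharge represents the cost of waiting before making a move that is expensive to undo. The function $d_\lambda$ is monotone, obeys the triangle inequality, and is at most $\frac32d^\circ$.

In the *search game*, a searcher has a position $x$, an interval $J$ of *candidates*, and an exit $z$. It repeatedly *probes* a candidate $y$ by moving there. An adversary answers "lower" or "higher", and the candidates shrink to those strictly below or strictly above $y$. When none remain, the searcher moves to $z$. Moves are charged by $d_\lambda$. The value of the game satisfies $V_z(x,\emptyset)=d_\lambda(x,z)$ and
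$$V_z(x,J)=\min_{y\in J}\Big(d_\lambda(x,y)+\max\{V_z(y,J_{<y}),\,V_z(y,J_{>y})\}\Big).\tag{1}$$
Let $N(i,j)=V_j(i,\langle i,j\rangle)$. This is the cost of travelling from $i$ to $j$ while searching the states between them.

**Lemma 1** *(a) $V_z(x,J')\le V_z(x,J)$ whenever $J'\subseteq J$.*

*(b) $N\ge d_\lambda$, and $N$ is monotone and obeys the triangle inequality.*

*(c) $N^\circ(i,j)\le2N(i,j)+3d^\circ(i,j)$, and $\lambda N^\circ(i,j)\le4N(i,j)$.*

**Proof :** (a) Simulate optimal play for $J$. When it probes a state that is not a real candidate, skip the move and supply the answer that points toward the real candidates. Go to the exit when no real candidate remains. By the triangle inequality, skipping probes does not raise the cost.

(b) The inequality $N\ge d_\lambda$ is the triangle inequality for $d_\lambda$. For monotonicity, first shrink the candidates to $\langle i',j'\rangle$ using (a). All probes now lie in that interval, so replacing the start by $i'$ and the exit by $j'$ does not raise the cost.

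If $j$ is not strictly between $i$ and $l$, then $N(i,l)\le N(i,j)+N(j,l)$ follows from monotonicity. Otherwise suppose, by symmetry, that $i<j<l$, and follow optimal play for $N(i,j)$. If some answer is "lower", the two games have the same candidates from then on, and we finish for at most $N(i,j)+d_\lambda(j,l)$. If not, we arrive at $j$ with candidates $[j+1,l]$, and the rest costs at most $N(j,l)$ by (a).

(c) To play from $j$ to $i$, move to $i$, play the game from $i$ to $j$, and move to $i$ again. Thus $N(j,i)\le N(i,j)+3d^\circ(i,j)$. The second claim follows from $\lambda\le1/2$ and $\lambda d^\circ\le N$. ■

Let $R(\lambda)$ be the supremum of $N(C)/d(C)$ over non-constant closed walks $C$. The *index* of the system is
$$H=\min\{h\in\{2,4,8,\dots\}:\ R(1/h)\le h\}.$$

## 4 A simple $O(\sqrt k)$ bound

We first bound the index of every system. This also bounds the time needed to compute it.

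**Lemma 2** *$H\le18\lceil\sqrt k\,\rceil$.*

**Proof :** Let $b=\lceil\sqrt k\,\rceil$. Divide the edges into at most $b$ consecutive *cells* of at most $b$ edges each.

To search from $i$ to $j$, jump across each cell contained in $\langle i,j\rangle$, and advance one edge at a time elsewhere. If the answer after a jump points backward, go back and cross that cell edge by edge. There are at most $4b$ forward moves and one backward move. Hence
$$N(i,j)\le4b\,d(i,j)+\lambda\sum_{\text{edges }e\subseteq\langle i,j\rangle}r(e)+2\sum_{\text{cells }Q\subseteq\langle i,j\rangle}r(Q).$$

Suppose $m$ steps of a closed walk $C$ contain an interval $Q$. At least $m/2$ of them have the same direction. Between cyclically consecutive ones, the walk crosses $Q$ in the other direction. Therefore $m\,r(Q)\le2d(C)$.

Applying this to each edge and each cell gives $R(\lambda)\le8b+2\lambda k$. So $R(1/h)\le h$ for all $h\ge9b$. ■

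We need $V_z(x,J)$ only when $J$ is empty, or $x$ is an endpoint of $J$ or adjacent to it. Recurrence (1) gives all these values in $O(k^4)$ operations. The condition $R(1/h)\le h$ says that the weights $hd-N$ have no negative cycle, which can be tested in $O(k^3)$ operations. Thus $H$ and the search tables are found in $O(k^4\log k)$ operations.

The order $\sqrt k$ is already forced by a very plain device.

**Theorem 3** *Suppose every upward transition costs $1$, downward transitions are free, and $\kappa_i=2^i$. Even on demand tasks alone, every randomized strategy has ratio at least $(k-1)/(4\sqrt k)$.*

**Proof :** Let $\theta=1/\sqrt k$. A round runs through $i=k,k-1,\dots,2$. For each $i$, issue a task of level $1$ and duration $\theta2^{-i}$. Then, independently with probability $\theta$, issue a *spike* of level $i$ and duration $0$.

A strategy that serves the first task in a state at least $i$ pays at least $\theta$. Otherwise it pays $1$ with probability $\theta$. Its expected cost per round is therefore at least $\theta(k-1)$.

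An offline schedule can always sit at the level of the next spike of the round, or in state $1$ if none remains. It pays at most $1$ to move up at the start, $2\theta$ per spike, and $\theta$ after the last spike. In expectation this is at most $4$. Repeating independent rounds removes the additive constant. ■

## 5 A near-optimal deterministic algorithm

In this section $\lambda=1/H$, and $O(1)$ denotes a quantity that depends only on the system. Any walk $W$ can be closed by one more step, so
$$N(W)\le H\,d(W)+O(1).\tag{2}$$

### 5.1 The strategy

We first simplify the tasks. Fix a minimizer $v_t$ of $f_t$, and cap $f_t$ at $f_t(v_t)+r([1,k])$. This preserves unimodality and does not raise the optimum. If we choose a state whose cost was capped, we can serve the original task by a round trip to $v_t$ for no more. So we may assume that tasks are finite.

Next, let $f_t$ be a cost *rate* during the time interval $(t-1,t)$, and allow moves at any time. To recover a discrete schedule, let $x_t$ be the cheapest state for $f_t$ among those occupied in that interval. This raises neither the operating cost nor the transition cost.

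The strategy runs in *phases*, each of which is one search. A phase starts at the current state $p$ with all states as candidates, and its first probe is $p$. It ends, with no move to an exit, when no candidate remains.

**Choosing probes.** Suppose the first answer is "lower"; the other case is symmetric. Set $q_0=p$. While $q_{m-1}>1$, let $q_m$ be the lowest state with
$$N(p,q_m)\le2N(p,q_{m-1}-1).$$
The $m$th *block* is $[q_m,q_{m-1}-1]$. Search it from $q_{m-1}$, using optimal play for exit $q_m$. If every answer is "lower", we arrive at $q_m$ and go on to the next block. Otherwise the phase ends in this block.

**Obtaining answers.** A *stay* is the time spent at one probe $x$. Write $\sigma=+1$ for "higher" and $\sigma=-1$ for "lower". For each direction $\sigma$ we keep two counters $A^\sigma,B^\sigma$ and a state $a^\sigma$.

- While $v_t$ lies strictly in direction $\sigma$ from $x$, both $A^\sigma$ and $B^\sigma$ grow at rate $f_t(x)$.
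- Both $B$ counters are set to zero at the start of every stay.
- At the start of a phase, and whenever the answer $\sigma$ is given, $A^\sigma$ is set to zero and $a^\sigma$ to the current state.

The stay ends with answer $\sigma$ as soon as $x+\sigma$ is a state and
$$A^\sigma\ge\lambda N^\circ(a^\sigma,x),\qquad B^\sigma\ge\lambda N^\circ(x,x+\sigma),\qquad B^\sigma\ge B^{-\sigma}.\tag{3}$$
Ties are broken arbitrarily. The first two conditions make a misleading answer costly for the offline schedule. The third keeps weak evidence from overriding stronger evidence for the other direction.

A phase has at most $k$ answers. A phase begun during task $t$ keeps $v_t$ as a candidate for the rest of that task. So each task causes at most $2k$ answers.

### 5.2 The competitive ratio

Let $W$ be the walk of the strategy. Fix an offline schedule with walk $Y$ and total operating cost $E$. It moves only at integer times.

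**Lemma 4** *If a phase starts at $p$ and is currently at $x$, its moves so far have $d_\lambda$-cost at most $4N(p,x)$.*

**Proof :** Assume the first answer was "lower", and let $n_m=N(p,q_{m-1}-1)$. By Lemma 1, block $m$ costs at most $N(q_{m-1},q_m)\le N(p,q_m)\le2n_m$. The choice of $q_m$ gives $n_{m+1}>2n_m$. So if $x$ is in block $m$, the total is at most $4n_m\le4N(p,x)$. ■

Say that $Y$ *meets* a state during a phase if it occupies that state for a positive time in the phase, or steps over it at a time interior to the phase. The next lemma says that a phase ends either near $Y$ or near its own start.

**Lemma 5** *Suppose a completed phase runs from $p$ to $p'$, and the offline operating cost during it is $E'$. Then at least one of the following holds:*

*(i) during the phase, $Y$ meets a state $y$ with $N^\circ(y,p')\le2HE'$;*

*(ii) $N^\circ(p,p')\le2HE'$.*

**Proof :** No answer points out of $[1,k]$. Since the candidates are exhausted, there is an edge $\{z,z+1\}$ containing $p'$ such that the last "higher" was given at $z$ and the last "lower" at $z+1$.

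If $Y$ meets $p'$, then (i) holds. Otherwise, by symmetry, $Y$ stays above $p'$ throughout the phase. Let $y\ge z+1$ be the lowest state it occupies.

Let $a_1>\dots>a_m=z+1$ be the states where "lower" was answered, and put $a_0=p$. Between the preceding reset of $A^{-1}$ and the answer at $a_l$, all answers are "higher". So this counter grew only while the strategy was in states $x\le a_l$. If $a_l\le y$, then at those times $v_t<x\le y$, and by unimodality $Y$ paid at least the growth of the counter.

Let $i\ge1$ be the first index with $a_i\le y$. By (3),
$$E'\ge\lambda\sum_{l=i}^mN^\circ(a_{l-1},a_l)\ge\lambda N^\circ(a_{i-1},z+1).$$
Since $A^{-1}\ge B^{-1}$, the answer at $a_m$ also gives $E'\ge\lambda N^\circ(z+1,z)$. Hence $N^\circ(a_{i-1},p')\le2HE'$. If $i=1$, this is (ii). If $i>1$, then $p'<y<a_{i-1}$, and monotonicity gives (i). ■

**Lemma 6** *$d_\lambda(W)\le16HE+8N(Y)+O(1)$.*

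**Proof :** Let completed phase $n$ run from $p_{n-1}$ to $p_n$. Call it *anchored* if Lemma 5(i) holds, and let $y_n$ be the state given there. Regard $n=0$ as anchored, with $y_0=p_0=x_0$. If $m<n$ are consecutive anchored indices, then
$$N(p_{n-1},p_n)\le\sum_{m<l<n}N^\circ(p_{l-1},p_l)+N^\circ(p_m,y_m)+N(y_m,y_n)+N^\circ(y_n,p_n).$$
For a phase that is not anchored, use Lemma 5(ii) directly. The bound of Lemma 5 is used at most twice for each phase, so
$$\sum_nN(p_{n-1},p_n)\le4HE+\sum N(y_m,y_n),$$
where the last sum is over consecutive anchored indices.

The states $y_n$ occur in order on a walk obtained from $Y$ by subdividing each step at most once. By Lemma 1(b), the last sum is at most $2N(Y)$. Now apply Lemma 4. An unfinished phase contributes $O(1)$. ■

**Lemma 7** *The operating cost of the strategy is at most $24d_\lambda(W)+3E+8N(Y)+O(1)$.*

**Proof :** Time spent at the current minimizer costs at most $E$ in total. The remaining cost of a stay is at most $2B$, where $B$ is the larger final value of its two $B$ counters. We bound the sum of these values.

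Consider a stay at $x$ with $B>0$. Let $B^\sigma$ be the first counter to reach $B$, at time $\tau$. Only one direction accumulates at a time, so $B^\sigma>B^{-\sigma}$ just before $\tau$. The stay had not yet ended, so one of the first two conditions in (3) failed then. By continuity, either

(a) $A^\sigma\le\lambda N^\circ(a^\sigma,x)$ at time $\tau$, or

(b) $B\le\lambda N^\circ(x,x+\sigma)$.

*Stays of type (a).* Fix $\sigma$ and a stretch of time between resets of $A^\sigma$. Consider the stays of type (a) and direction $\sigma$ in this stretch. Their values $B$ add up to at most the value of $A^\sigma$ at the time $\tau$ of the last one. By the triangle inequality, this is at most $\lambda$ times the $N^\circ$-cost of the moves in the stretch. Over all stretches and both directions, the sum is at most $2\lambda N^\circ(W)$.

*Stays of type (b) with answer $\sigma$.* If the phase continues, the next move crosses the edge $\{x,x+\sigma\}$. If it ends, then $x+\sigma$ was probed in this phase, so an earlier move of the phase crossed that edge. Each move is charged at most twice, for a total of at most $2\lambda N^\circ(W)$.

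*Stays of type (b) with answer $-\sigma$.* By (3), both $B$ counters end at $B$. If $Y$ is always at or above $x$ during the stay, or always at or below $x$, it pays at least $B$ in operating cost. Otherwise it occupies states on both sides of $x$, so one of its steps interior to the stay crosses $\{x,x+\sigma\}$. By Lemma 1, $B$ is at most four times the $N$-cost of that step. These stays contribute at most $E+4N(Y)$.

An unfinished stay of type (b) contributes $O(1)$. The operating cost is therefore at most $8\lambda N^\circ(W)+3E+8N(Y)+O(1)$. Finally, Lemma 1(c) and (2) give
$$\lambda N^\circ(W)\le2d(W)+3\lambda d^\circ(W)+O(1)\le3d_\lambda(W)+O(1).\qquad\blacksquare$$

The transition cost is at most $d_\lambda(W)$. By Lemmas 6 and 7 and inequality (2), the total cost is at most
$$(400H+3)E+208H\,d(Y)+O(1).$$

**Theorem 8** *For any monotone system, one can compute in $O(k^4\log k)$ arithmetic operations a deterministic strategy that is $402H$-competitive on unimodal tasks.*

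## 6 A matching bound for randomized strategies

Suppose that some randomized strategy is $\rho$-competitive. Necessarily $\rho\ge1$. Fix $\lambda\le1/(4\rho)$. We will show that $R(\lambda)=O(\rho)$.

The proof measures how much an adversary can gain by hiding a stationary target in an interval. We first give two ways to build hard random inputs from inputs on smaller intervals. We then show that when neither construction gains much, a deterministic searcher makes progress cheaply. Reversing the order of the states exchanges $U$ and $D$, so every statement below has a mirror image, which we use freely.

### 6.1 Hiding a target

A *trial* on an interval $J$ is a finitely supported distribution over pairs consisting of a finite task sequence and a *target* $y\in J$ at which all its tasks are finite. Its *yield* is the least expected cost of a deterministic online strategy that may choose its starting state. Its *price* is the expected total cost of the tasks at $y$. Define
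$$F(J)=\sup\,(\text{yield}-\rho\cdot\text{price}),$$
where the supremum is over trials on $J$. The empty trial shows that $F\ge0$. Also, $F(J')\le F(J)$ whenever $J'\subseteq J$.

A trial can be appended to a random task sequence, using fresh randomness. Because the starting state is free, the appended part costs any strategy at least its yield, conditionally on everything before it.

**Lemma 9** *For every closed walk $C=(u_0,\dots,u_m)$,*
$$\sum_{l=1}^mF(\langle u_{l-1},u_l\rangle)\le2\rho\,d(C).$$
*In particular, $F$ is finite.*

**Proof :** Choose a trial on each of these intervals and run them in order. An offline schedule can move from $u_{l-1}$ to the $l$th target, stay there for that trial, and go on to $u_l$. Its expected cost is at most $2d(C)$ plus the sum of the prices.

Repeat this input many times independently. Competitiveness shows that the sum of the yields is at most $\rho$ times that quantity. Now take suprema. ■

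**Lemma 10** *Let $J_1,J_2\subseteq J$ be intervals with $\max J_1\le z\le\min J_2$. If $d(z,\max J_1)\ge\alpha$ and $d(z,\min J_2)\ge\alpha$, then*
$$F(J)\ge\min\{F(J_1),F(J_2)\}+\alpha/2.$$

**Proof :** Pick $J_1$ or $J_2$ by a fair coin. Issue the task that is $0$ on that interval and $\infty$ elsewhere, and append a nearly optimal trial on it. From any starting state, at least one outcome forces a move of cost at least $\alpha$. The target pays nothing for the first task. ■

The second construction sweeps downward. At each stage the strategy must either keep paying to stay high, or descend early and risk being called back.

**Lemma 11** *Let $T_1,G_1,M_1,\dots,T_n,G_n,M_n,T_{n+1}$ be intervals in $J$, listed so that the minimum of each is at least the maximum of the next. Suppose $U(G_l)\ge\alpha>0$ for all $l$, and put $c_l=\lambda U(G_l)+D(M_l)$. Then*
$$F(J)\ge\min_lF(T_l)+\tfrac14\min\Big\{\sum_lc_l,\ \alpha/2\Big\}.$$

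**Proof :** Choose $\pi_l\in[0,c_l/U(G_l)]$ with $\sum_l\pi_l=\min\{1/2,\sum_lc_l/U(G_l)\}$. Then
$$Z:=\sum_l\pi_lU(G_l)\ge\min\Big\{\sum_lc_l,\ \alpha/2\Big\}.$$
Draw an index $L$, equal to $l\le n$ with probability $\pi_l$ and to $n+1$ otherwise. For $l=1,\dots,\min\{L,n\}$, issue two tasks:

1. A task that costs $\lambda U(G_l)$ in states above $\min G_l$, and $0$ elsewhere.
2. If $l<L$, a task that forbids the states above $\min M_l$. If $l=L$, a task that forbids the states below $\min T_l$. Allowed states cost $0$.

Then append a nearly optimal trial on $T_L$.

Before the appended trial, a target in $T_L$ pays only for the first task of stage $L$, and pays nothing if $L=n+1$. So this part has price at most $\lambda Z$.

Fix a deterministic strategy. The state in which it serves the first task of stage $l$ is the same for all $L\ge l$. If that state is above $\min G_l$, the strategy pays at least $c_l$ in stage $l$ when $L=n+1$, an event of probability at least $1/2$. Otherwise it pays at least $U(G_l)$ when $L=l$. Either way, stage $l$ has expected cost at least $\pi_lU(G_l)/2$.

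The net gain is therefore at least $Z/2-\rho\lambda Z\ge Z/4$. ■

If $U(J)>0$, take $n=1$ and $G_1=J$, with the other intervals single endpoints of $J$. This gives $F(J)\ge\lambda U(J)/4$. Together with the mirror image, we obtain
$$\lambda\,r(J)\le8F(J).\tag{4}$$

**Lemma 12** *Let $t_0>t_1>\dots>t_n$ be states of $J$, and let $\alpha>0$. Suppose each $I_i=[t_i,t_{i-1}]$ satisfies $U(I_i)\ge\alpha$ and $F(I_i)>F(J)-\alpha/8$. Then, after omitting at most four of them, the costs $d_\lambda(t_{i-1},t_i)$ sum to at most $3\alpha$.*

**Proof :** We may assume $n\ge5$. Take the indices $i\in[2,n-2]$ in one residue class modulo $3$. Apply Lemma 11 to the triples $(T,G,M)=(I_{i-1},I_i,I_{i+1})$, with the interval after the last triple as the final $T$. The hypothesis on $F$ forces
$$\sum_i\big(\lambda U(I_i)+D(I_{i+1})\big)<\alpha/2.$$
Adding the three classes gives $\sum_{i=3}^{n-2}\big(\lambda U(I_i)+D(I_i)\big)\le3\alpha/2$. Each term is at least half of $d_\lambda(t_{i-1},t_i)$. ■

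### 6.2 Building a deterministic search

We will twice cut an interval $J$ according to a property of intervals. Start with $t_0=\max J$. Let $t_i$ be the highest state of $J$ below $t_{i-1}$ for which the *segment* $I_i=[t_i,t_{i-1}]$ has the property. Stop at $t_n$ when there is no further such state.

The *pieces* are the intervals $[t_i+1,t_{i-1}]$ and the leftover $[\min J,t_n]$. They partition $J$. Our properties fail for single states, so no piece has the property. The endpoints of the pieces are called *marks*.

A *scan* probes consecutive marks in one direction, until an answer points backward or no candidate remains. If candidates remain, they lie in one piece, and the searcher is at an endpoint of that piece. A scan makes at most two moves within each segment and at most one within the leftover.

Let $S(J)=\max_{x,z\in J}V_z(x,J)$.

**Lemma 13** *$S(J)\le1000\,\big(F(J)+r(J)\big)$.*

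**Proof :** We use induction on the size of $J$. The claim is trivial for one state. Otherwise let $s=r(J)>0$ and $\alpha=s/4$. Every move in $J$ costs at most $2s$. Cut $J$ by the property
$$r(I)>s/2\quad\text{and}\quad F(I)>F(J)-\alpha/8.$$
Each piece $P$ fails one of these conditions, so
$$F(P)+r(P)\le F(J)+r(J)-s/32.\tag{5}$$
In particular, each piece is smaller than $J$.

Every segment has $U\ge\alpha$ or $D\ge\alpha$. Label each of $I_2,\dots,I_{n-1}$ with one letter, $U$ or $D$, for which this holds.

No segment labelled $U$ lies above one labelled $D$. Otherwise, apply Lemma 10 to $I_n$ and $I_1$, with $z$ the bottom of the segment labelled $U$. It would give $F(J)>F(J)-\alpha/8+\alpha/2$, which is impossible. So there is a cut point $t_m$, with $m\ge1$, such that all labels above it are $D$ and all labels below it are $U$.

Probe $t_m$ and scan in the direction of the answer. Lemma 12, or its mirror image, applies to the labelled segments in that direction. It leaves at most six intervals unaccounted for: four labelled segments, one end segment and the leftover. So the scan costs at most $2(3\alpha+6\cdot2s)\le26s$.

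If candidates remain in a piece $P$, finish the search there for at most $S(P)$, using Lemma 1(a). Including the first probe and the move to the exit,
$$S(J)\le30s+\max_PS(P).$$
Since $1000/32>30$, the claim follows from (5) and the induction hypothesis. ■

The round-trip cost in Lemma 13 can be far larger than the one-way cost that an offline schedule pays. One more scan removes it.

**Lemma 14** *$N(i,j)\le2200\,\big(16F(\langle i,j\rangle)+d(i,j)\big)$.*

**Proof :** By symmetry assume $i>j$. Put $J=[j,i]$, $\delta=d_\lambda(i,j)>0$ and $\alpha=8F(J)+\delta$. Every downward move in $J$ costs at most $\delta$.

Cut $J$ by the property $U(I)\ge\alpha$, and scan downward from $i$. Since $F(J)-\alpha/8<0$, Lemma 12 applies to the whole list of segments. The scan costs at most $2(3\alpha+5\delta)\le16\alpha$.

Each piece $P$ has $U(P)<\alpha$ and $D(P)\le\delta$, so $r(P)\le2\alpha$. By Lemma 13, $S(P)\le1000(\alpha/8+2\alpha)$. The final move to $j$ costs at most $\delta$. In total, $N(i,j)\le2200\alpha$.

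By (4), $\delta\le d(i,j)+8F(J)$, so $\alpha\le16F(J)+d(i,j)$. ■

Sum Lemma 14 around a closed walk and apply Lemma 9. This gives
$$R(\lambda)\le2200(32\rho+1)\le73000\rho\qquad\text{for every }\lambda\le1/(4\rho).$$
Hence $R(1/h)\le h$ for every $h\ge73000\rho$, and so $H\le146000\rho$. Combining this with Theorem 8 proves our main result.

**Theorem 15** *For every monotone system with unimodal tasks, the optimal deterministic and randomized competitive ratios are both $\Theta(H)$, with absolute constants. In particular, the strategy of Theorem 8 is within an absolute constant factor of the best randomized strategy for that system.*

By Lemma 2 and Theorem 3, the worst ratio over monotone systems with $k$ states is $\Theta(\sqrt k)$.

## 7 Special systems

For symmetric costs, define the *doubling constant* $\Delta$ as the least integer such that every interval $J$ can be partitioned into at most $\Delta$ intervals $P$ with $U(P)\le U(J)/2$. Then $2\le\Delta\le k$. Additive costs have $\Delta=2$.

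**Corollary 16** *For a symmetric monotone system with unimodal tasks, the optimal deterministic and randomized ratios are $\Theta(\log\Delta)$.*

**Proof :** Binary search on the endpoints of such a partition confines the candidates to one part, at cost $O(\log\Delta)\,U(J)$. Repeating inside that part gives a geometric series. So $N\le O(\log\Delta)\,d$ for every $\lambda\le1/2$, and $H=O(\log\Delta)$.

Conversely, take an interval $J$ that needs $\Delta$ parts, and partition it greedily from the top. The tops of the parts are at least $\Delta$ states at pairwise distance more than $U(J)/2$.

An interval containing $2^{m+1}-1$ of these states has $F\ge mU(J)/4$. This follows by induction from Lemma 10, with $z$ the middle one. Lemma 9, applied to a round trip across $J$, gives $\rho\ge F(J)/(2U(J))$. Together with $\rho\ge1$, this shows that $\rho=\Omega(\log\Delta)$. ■

When only waking up costs anything, the relevant quantity is the largest saving from waking up in one step:
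$$\psi=\max_{|J|\ge2}\ \frac{\sum_{\text{edges }e\subseteq J}U(e)}{U(J)}.$$

**Corollary 17** *For a monotone system with free downward transitions and unimodal tasks, the optimal deterministic and randomized ratios are $\Theta(\sqrt\psi)$.*

**Proof :** Searching $J$ downward edge by edge costs at most $\lambda\sum_{e\subseteq J}U(e)$. By Lemma 1(c), the upward search costs at most $3U(J)$ more. A closed walk crosses each edge equally often in both directions, so $R(\lambda)\le2\lambda\psi+3$.

Now take the interval attaining $\psi$. The closed walk that descends it edge by edge and returns in one step shows that $R(\lambda)\ge\lambda\psi$. Hence $H=\Theta(\sqrt\psi)$, and Theorem 15 applies. ■

For example, suppose that starting $n\ge1$ servers costs $a+n$, where $a\ge0$ is a fixed charge. If stopping servers is free, then $\psi=(k-1)(a+1)/(a+k-1)$, and the optimal ratio is $\Theta\big(\sqrt{\min\{k,a+1\}}\big)$. If stopping costs the same as starting, then $\Delta=\Theta(\min\{k,a+2\})$, and the optimal ratio is $\Theta(\log\min\{k,a+2\})$.

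Finally, monotonicity cannot be dropped. Let $k=2m$. Let a move between distinct states cost $1/m$ if they are congruent modulo $m$, and $1$ otherwise. An adversary can always allow exactly $m-1$ consecutive states that avoid the residue class of a deterministic strategy. The strategy then pays $1$ per task. An offline schedule changes class at most once every $m-1$ tasks, so it pays $O(1/m)$ per task on average. The deterministic ratio is thus $\Omega(k)$, while the randomized ratio is $O(\log^2k)$, as it is on every $k$-point metric [7].
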